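\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{An averaging proof of the transfer principles for\\ generalized convexity on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

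\begin{abstract}
Jeong recently proved that a spectral function on a Euclidean Jordan algebra is (strictly/semistrictly) quasiconvex, (strictly) pseudoconvex, strongly convex, or strongly quasiconvex exactly when its symmetric function is, with quasiconvexity assumed in the semistrict case. We give a simpler proof of all these statements, under the same hypotheses and with the same moduli. Using Birkhoff's theorem, we replace an element of the algebra by a weighted list of rearrangements of its eigenvalues. The list reproduces inner products and squared distances exactly, so the strict and strong properties transfer by the same mechanism as the ordinary ones. The proof uses no eigenvalue inequality, Schur-convexity, or operator commutativity.
\end{abstract}

\section{Introduction}

Many objective functions in symmetric cone optimization depend only on eigenvalues. Such a \emph{spectral function} has the form $G = f \circ \lambda$, where $\lambda : \V \to \Rn$ is the eigenvalue map of a Euclidean Jordan algebra and $f$ is invariant under permutations. A \emph{transfer principle} says that a property of $G$ can be checked on $f$.

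The model result is Davis's theorem on convex functions of Hermitian matrices \cite{davis}. On Euclidean Jordan algebras, Baes \cite{baes} proved that convexity, quasiconvexity, and differentiability pass from $f$ to $G$. Equivalences for convexity and strict convexity appear in \cite{jeong-gowda} and \cite{jeong-sossa}. Jeong \cite[Theorems 3.3, 3.8, 3.11, and 3.12]{jeong} then obtained equivalences for three kinds of quasiconvexity, two kinds of pseudoconvexity, strong convexity, and strong quasiconvexity.

Jeong's proof, the only one we know of this full list, compares two elements through their \emph{ordered} eigenvalues, by means of the Ky Fan and von Neumann inequalities. Ordering loses information, since distinct elements can have the same eigenvalues. The strict properties therefore need the equality cases of both inequalities, which are described by strong operator commutativity. For strict pseudoconvexity, three further lemmas control the order of the entries of $\nabla f$, their multiplicities, and the transitivity of strong operator commutativity. Strong quasiconvexity needs the decomposition of a majorization into $T$-transforms.

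In this paper we average over the orderings instead of selecting one. This gives two identities (Lemma \ref{lem:average}) in place of the inequalities, and there is no equality case to analyze. Each transfer principle follows by applying the hypothesis on $f$ to the points being averaged. For example, the derivative $\ip{\nabla G(\bfx)}{\bfy - \bfx}$ is an average of expressions $\ip{\nabla f(u)}{v - u}$ with $f(u) = G(\bfx)$ and $f(v) = G(\bfy)$, which settles both kinds of pseudoconvexity. Beyond elementary analysis, we quote only the spectral theorem, the self-duality of the cone of squares, and Birkhoff's theorem. The gradient formula for $G$, which is quoted in \cite{jeong}, also follows from the two identities.

The averaging device is classical. Schur \cite{schur} observed that the diagonal of a Hermitian matrix is a doubly stochastic image of its eigenvalues; see \cite{gowda} for Jordan algebras. Applying this in a basis that diagonalizes an intermediate point of a segment is a standard route to Davis's theorem (cf.\ \cite{davis, grabovsky-hijab}), and the identity for squared distances is the computation behind the Hoffman--Wielandt inequality \cite{hoffman-wielandt}. Doubly stochastic matrices also occur in recent work on the transfer of monotonicity \cite{voss}. What we add is the observation that these identities, kept as identities, yield all of Jeong's theorems. In the strongly quasiconvex case we combine them with a Jensen-type inequality (Lemma \ref{lem:jensen}) for which we know no earlier reference.

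Section 2 states the quoted facts and the definitions. Section 3 contains the proofs, and Section 4 comments on their scope.

\section{Preliminaries}

By \emph{weights} we mean finitely many positive numbers with sum one. A \emph{rearrangement} of $u \in \Rn$ is a vector $Pu$ with $P$ a permutation matrix, and $u^\downarrow$ is the nonincreasing rearrangement. A set or function is \emph{symmetric} if it is invariant under rearrangements. A square matrix is \emph{doubly stochastic} if it has nonnegative entries and all its row and column sums are one. Birkhoff's theorem \cite[Theorem 2.A.2]{moa} states that such a matrix equals $\sum_k p_k P_k$ for some weights $p_k$ and permutation matrices $P_k$.

\subsection{Euclidean Jordan algebras}

Let $\V$ be a Euclidean Jordan algebra of rank $n$, not necessarily simple, with unit $\bfe$ and inner product $\ip{\bfx}{\bfy} = \tr(\bfx \circ \bfy)$. A \emph{Jordan frame} is a list $\bfe_1, \ldots, \bfe_n$ of orthonormal primitive idempotents with sum $\bfe$. Its \emph{frame map} is the linear isometry
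\[ J : \Rn \to \V, \qquad Ju = u_1 \bfe_1 + \cdots + u_n \bfe_n. \]
We use the spectral theorem and the self-duality of the cone of squares in the following form.

\begin{proposition}[{\cite[Theorems III.1.2 and III.2.1]{faraut-koranyi}}] \label{prop:basic}
Every $\bfx \in \V$ equals $J\lambda(\bfx)$ for some frame map $J$, where $\lambda(\bfx)$ is the vector of eigenvalues of $\bfx$ in nonincreasing order. For every frame map $J$ and every $u \in \Rn$, we have $\lambda(Ju) = u^\downarrow$. Any two squares in $\V$, in particular any two idempotents, have nonnegative inner product.
\end{proposition}

It follows that $\norm{\lambda(\bfx)} = \norm{\bfx}$.

\subsection{Convexity and its generalizations}

Our terminology agrees with \cite{jeong}. Let $G$ be a real function on a convex subset $C$ of $\V$ or $\Rn$. Each condition below is imposed for all distinct $\bfx, \bfy \in C$ and all $\alpha \in (0,1)$, with
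\begin{equation} \label{eq:notation}
\bfz = (1-\alpha)\bfx + \alpha \bfy, \qquad M = \max\{G(\bfx), G(\bfy)\}.
\end{equation}

\begin{definition}[Convexity]
We call $G$ \emph{convex} if $G(\bfz) \le (1-\alpha)G(\bfx) + \alpha G(\bfy)$, and \emph{strictly convex} if this inequality is strict. For $\mu > 0$, we call $G$ \emph{$\mu$-strongly convex} if $G - \frac{\mu}{2}\norm{\cdot}^2$ is convex.
\end{definition}

\begin{definition}[Quasiconvexity]
We call $G$
\begin{itemize}
\item[(a)] \emph{quasiconvex} if $G(\bfz) \le M$;
\item[(b)] \emph{strictly quasiconvex} if $G(\bfz) < M$;
\item[(c)] \emph{semistrictly quasiconvex} if $G(\bfz) < M$ whenever $G(\bfx) \ne G(\bfy)$;
\item[(d)] \emph{$\mu$-strongly quasiconvex} if $G(\bfz) \le M - \frac{\mu}{2}\alpha(1-\alpha)\norm{\bfx - \bfy}^2$.
\end{itemize}
\end{definition}

\begin{definition}[Pseudoconvexity]
Suppose $C$ is open and $G$ is (Fr\'echet) differentiable. We call $G$ \emph{pseudoconvex} if $\ip{\nabla G(\bfx)}{\bfy - \bfx} < 0$ whenever $G(\bfy) < G(\bfx)$, and \emph{strictly pseudoconvex} if the same conclusion holds whenever $G(\bfy) \le G(\bfx)$.
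\end{definition}

\section{Transfer principles for generalized convexity}

In this section $Q \subseteq \Rn$ is convex and symmetric, $f : Q \to \R$ is symmetric, $C = \lambda^{-1}(Q)$, and $G = f \circ \lambda$ on $C$. No regularity of $f$ is assumed unless stated.

One direction of every equivalence is immediate. For any frame map $J$ we have $Q = J^{-1}(C)$ and $f = G \circ J$. The map $J$ is a linear isometry, and for differentiable $G$ the chain rule gives $\ip{\nabla f(u)}{v-u} = \ip{\nabla G(Ju)}{Jv - Ju}$. Hence each property in Section 2.2 passes from $G$ to $f$, and \emph{the proofs below need only treat the passage from $f$ to $G$}.

\begin{lemma} \label{lem:average}
Let $J$ be a frame map and $\bfy \in \V$. There are weights $p_k$ and rearrangements $v_k$ of $\lambda(\bfy)$ such that, for all $u, g \in \Rn$,
\begin{align}
\ip{Jg}{\bfy - Ju} &= \sum_k p_k \ip{g}{v_k - u}, \label{eq:first} \\
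\norm{\bfy - Ju}^2 &= \sum_k p_k \norm{v_k - u}^2. \label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $(\bfe_i)$ be the frame of $J$, and write $\bfy = \sum_j \lambda_j(\bfy) \bfc_j$ in a Jordan frame $(\bfc_j)$. The matrix $A = (\ip{\bfe_i}{\bfc_j})$ is nonnegative, with row sums $\ip{\bfe_i}{\bfe} = 1$ and column sums $\ip{\bfe}{\bfc_j} = 1$. Write $A = \sum_k p_k P_k$ by Birkhoff's theorem, and put $v_k = P_k \lambda(\bfy)$. Then $\norm{v_k} = \norm{\bfy}$ and
\[ \ip{Jg}{\bfy} = \ip{g}{A\lambda(\bfy)} = \sum_k p_k \ip{g}{v_k} \qquad (g \in \Rn). \]
Since $J$ is an isometry, both identities follow by expanding.
\end{proof}

Applied to the two ends of a segment, the lemma turns a convex combination in $\V$ into one in $\Rn$ with the same function values and the same variance.

\begin{lemma} \label{lem:segment}
Let $\bfx, \bfy \in C$, $\alpha \in (0,1)$, $\bfz = (1-\alpha)\bfx + \alpha\bfy$, and $u = \lambda(\bfz)$. There are weights $p_k$ and points $v_k \in Q$ with
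\begin{equation} \label{eq:segment}
u = \sum_k p_k v_k, \qquad \sum_k p_k \norm{v_k - u}^2 = \alpha(1-\alpha)\norm{\bfx - \bfy}^2,
\end{equation}
such that $f(v_k) = G(\bfx)$ for a set of indices of total weight $1-\alpha$, and $f(v_k) = G(\bfy)$ for the other indices. In particular $u \in Q$, so $C$ is convex.
\end{lemma}

\begin{proof}
Choose $J$ with $\bfz = Ju$. Apply Lemma \ref{lem:average} to $\bfx$ and to $\bfy$, multiply the weights by $1-\alpha$ and $\alpha$ respectively, and join the two lists. Since $(1-\alpha)(\bfx - \bfz) + \alpha(\bfy - \bfz) = 0$, identity \eqref{eq:first} gives $\sum_k p_k (v_k - u) = 0$. Identity \eqref{eq:second} gives
\[ \sum_k p_k \norm{v_k - u}^2 = (1-\alpha)\norm{\bfx - \bfz}^2 + \alpha\norm{\bfy - \bfz}^2 = \alpha(1-\alpha)\norm{\bfx - \bfy}^2. \qedhere \]
\end{proof}

\begin{theorem}[\cite{baes, jeong-gowda, jeong-sossa}] \label{thm:convex}
The function $G$ is convex (respectively, strictly convex) if and only if $f$ is.
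\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:segment} with $\bfx \ne \bfy$. Jensen's inequality gives
\[ G(\bfz) = f(u) \le \sum_k p_k f(v_k) = (1-\alpha)G(\bfx) + \alpha G(\bfy). \]
By \eqref{eq:segment} the $v_k$ are not all equal, so the inequality is strict when $f$ is strictly convex.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{jeong}}] \label{thm:quasi}
Each of the following properties holds for $G$ if and only if it holds for $f$:
\begin{itemize}
\item[$(i)$] quasiconvexity;
\item[$(ii)$] strict quasiconvexity;
\item[$(iii)$] semistrict quasiconvexity, provided that one of $f$ and $G$ is quasiconvex.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:segment} with $\bfx \ne \bfy$, and let $M$ be as in \eqref{eq:notation}. In all three cases $f$ is quasiconvex, so $f \le M$ on the convex hull of the $v_k$. Thus $G(\bfz) = f(u) \le M$, proving $(i)$. For each $k$ we can also write $u = p_k v_k + (1-p_k) w_k$, where $0 < p_k < 1$ and $w_k$ is a convex combination of the remaining points, so that $f(w_k) \le M$.

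$(ii)$ By \eqref{eq:segment}, some $v_k$ differs from $u$. Then $v_k \ne w_k$, and hence $f(u) < M$.

$(iii)$ If $G(\bfx) \ne G(\bfy)$, choose $k$ with $f(v_k) < M$. Then $f(u) < M$, by quasiconvexity if $f(w_k) < M$ and by semistrict quasiconvexity if $f(w_k) = M$.
\end{proof}

Pseudoconvexity involves the gradient of $G$. The next formula is due to Lewis \cite{lewis} for matrices and to Baes \cite[Theorem 38]{baes} in general. It could be quoted, as in \cite{jeong}, but Lemma \ref{lem:average} proves it directly.

\begin{lemma} \label{lem:gradient}
Suppose $Q$ is open and $f$ is differentiable. Then $C$ is open, $G$ is differentiable, and $\nabla G(Ju) = J\nabla f(u)$ for every frame map $J$ and every $u \in Q$.
\end{lemma}

\begin{proof}
Put $\bfx = Ju$ and $r(v) = f(v) - f(u) - \ip{\nabla f(u)}{v-u}$. Given $\varepsilon > 0$, choose a closed ball $B \subseteq Q$ with center $u$ and radius $\delta > 0$ on which $|r(v)| \le \varepsilon\norm{v-u}$. By symmetry of $f$, the function $|r|$ is bounded, say by $K\delta^2$, on the set $S \subseteq Q$ of rearrangements of points of $B$. Hence $|r(v)| \le \varepsilon\norm{v-u} + K\norm{v-u}^2$ on $S$.

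If $\norm{\bfy - \bfx} \le \delta$, then by \eqref{eq:second} some $v_k$ lies in $B$. So all $v_k$ lie in $S$, and $\bfy \in C$. By \eqref{eq:first}, \eqref{eq:second}, and the Cauchy--Schwarz inequality,
\[ \big| G(\bfy) - G(\bfx) - \ip{J\nabla f(u)}{\bfy - \bfx} \big| = \Big| \sum_k p_k r(v_k) \Big| \le \varepsilon\norm{\bfy - \bfx} + K\norm{\bfy - \bfx}^2. \]
As $\varepsilon$ is arbitrary, the left side is $o(\norm{\bfy - \bfx})$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.8]{jeong}}] \label{thm:pseudo}
Suppose $Q$ is open and $f$ is differentiable. Then $G$ is pseudoconvex (respectively, strictly pseudoconvex) if and only if $f$ is.
\end{theorem}

\begin{proof}
Take distinct $\bfx, \bfy \in C$ and write $\bfx = Ju$. Lemmas \ref{lem:average} and \ref{lem:gradient} give
\begin{equation} \label{eq:pseudo}
\ip{\nabla G(\bfx)}{\bfy - \bfx} = \sum_k p_k \ip{\nabla f(u)}{v_k - u}, \qquad f(u) = G(\bfx), \quad f(v_k) = G(\bfy).
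\end{equation}
Suppose that $f$ is pseudoconvex and $G(\bfy) < G(\bfx)$, or that $f$ is strictly pseudoconvex and $G(\bfy) \le G(\bfx)$. Then every term with $v_k \ne u$ is negative, and the other terms vanish. By \eqref{eq:second} some $v_k$ differs from $u$, so the sum is negative.
\end{proof}

For the strong notions we need to extend the defining inequality of strong quasiconvexity from two points to several. The analogous inequality for strongly convex functions is well known \cite{merentes-nikodem}. The special case in which all the points are rearrangements of one vector appears in the proof of \cite[Theorem 3.12]{jeong}. The argument here does not use symmetry.

\begin{lemma} \label{lem:jensen}
Let $f$ be $\mu$-strongly quasiconvex, and let $v_1, \ldots, v_m \in Q$ satisfy $f(v_k) \le M$. For a probability vector $p \in \R^m$, put $b(p) = \sum_k p_k v_k$ and $\sigma(p) = \sum_k p_k \norm{v_k - b(p)}^2$. Then
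\[ f(b(p)) \le M - \tfrac{\mu}{2}\,\sigma(p). \]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m \le 2$ the claim follows from the definition. Let $m \ge 3$; we may assume that all $p_k$ are positive. For a unit vector $d \in \R^m$ with $\sum_k d_k = 0$, the ray from $p$ in direction $d$ leaves the probability simplex at the point $q(d) = p + d/\max_k(-d_k/p_k)$. These directions form a connected sphere, so the odd continuous function $\sigma(q(d)) - \sigma(q(-d))$ has a zero. Thus $p = (1-t)q + tq'$ with $t \in (0,1)$, where the probability vectors $q$ and $q'$ each have a zero entry and $\sigma(q) = \sigma(q') =: s$.

Both $b(p)$ and $\sigma(p) + \norm{b(p)}^2 = \sum_k p_k \norm{v_k}^2$ are linear in $p$, so
\[ \sigma(p) = s + (1-t)\norm{b(q)}^2 + t\norm{b(q')}^2 - \norm{b(p)}^2 = s + t(1-t)\norm{b(q) - b(q')}^2. \]
By induction, $f \le M - \frac{\mu}{2}s$ at $b(q)$ and at $b(q')$. Strong quasiconvexity on the segment between them gives
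\[ f(b(p)) \le M - \tfrac{\mu}{2}\,s - \tfrac{\mu}{2}\,t(1-t)\norm{b(q) - b(q')}^2 = M - \tfrac{\mu}{2}\,\sigma(p). \qedhere \]
\end{proof}

\begin{theorem}[{\cite[Theorems 3.11 and 3.12]{jeong}}] \label{thm:strong}
Let $\mu > 0$. Then $G$ is $\mu$-strongly convex (respectively, $\mu$-strongly quasiconvex) if and only if $f$ is.
\end{theorem}

\begin{proof}
For strong convexity, apply Theorem \ref{thm:convex} to $f - \frac{\mu}{2}\norm{\cdot}^2$ and use $\norm{\lambda(\bfx)} = \norm{\bfx}$, as in \cite{jeong}. For strong quasiconvexity, Lemmas \ref{lem:segment} and \ref{lem:jensen} give, in the notation \eqref{eq:notation},
\[ G(\bfz) = f(u) \le M - \frac{\mu}{2} \sum_k p_k \norm{v_k - u}^2 = M - \frac{\mu}{2}\,\alpha(1-\alpha)\norm{\bfx - \bfy}^2. \qedhere \]
\end{proof}

\section{Concluding remarks}

Theorems \ref{thm:convex}, \ref{thm:quasi}, \ref{thm:pseudo}, and \ref{thm:strong} recover every transfer theorem of \cite{jeong} from the identities \eqref{eq:first} and \eqref{eq:second}. Other first-order conditions can be treated in the same way. For instance, \eqref{eq:second} and \eqref{eq:pseudo} show that the condition
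\[ f(v) \le f(u) \implies \ip{\nabla f(u)}{v-u} \le -\tfrac{\mu}{2}\norm{v-u}^2 \]
passes from $f$ to $G$ with the same $\mu$.

Jeong \cite{jeong} asks whether the transfer principles extend to Fan--Theobald--von Neumann systems. We do not settle that question. In the proof above, however, the Jordan structure serves only to provide the frame maps and Lemma \ref{lem:average}, so it is natural to ask which of those systems admit analogues of these two ingredients.

\end{document}
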